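# Tight Clusterwise Bounds for Turning a Hierarchical Clustering into a Hierarchical Ordering

Claude

*Autonomous unpublished manuscript*

**Abstract**

Plaxton proposed ordering the leaves of a dendrogram so that the leftmost leaf of each cluster serves as its center, and he proved guarantees for the trees built by his own algorithm. We ask how well this can be done for an arbitrary given tree, when the leftmost leaf of every cluster is compared with the best center of that cluster. For squared Euclidean distances, the worst-case factor is exactly 9, and the lower bound holds for unit-weight points on a line. For distances satisfying the $\alpha$-approximate triangle inequality, the factor is $\Theta(\alpha^2\log\alpha)$ as $\alpha\to\infty$. If errors are summed over each level before being compared, the same upper bounds apply, and we prove lower bounds of $4$ and $\Omega(\alpha^2\log\log\alpha)$, respectively.

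## 1 Introduction

Plaxton [11] distinguishes between a hierarchical clustering, which only records merges, and a hierarchical ordering, in which every merged cluster also inherits the center of one of its two parts. An ordering determines a leaf order for the dendrogram, and a good ordering is automatically a good clustering. Plaxton points out that for the median objective the converse does not follow, because the error of a cluster is very sensitive to the choice of its center [11, Section 3.3]. We show that a converse does hold, cluster by cluster, and we construct examples that show how much it must lose.

### 1.1 Preliminaries

Let $U$ be a set of $n$ points with positive weights $w(x)$. Let $d$ be a symmetric nonnegative distance function that vanishes exactly on equal pairs. For $\alpha\ge1$, we call $(U,d)$ an *$\alpha$-approximate metric space* if $d(x,z)\le\alpha(d(x,y)+d(y,z))$ for all $x,y,z$. For nonempty $X\subseteq U$, let $w(X)$ be the total weight of $X$, and put

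$$
\mathit{error}(X,z)=\sum_{x\in X}w(x)\,d(x,z),\qquad
\mathit{avg}(X,z)=\frac{\mathit{error}(X,z)}{w(X)},\qquad
\mathit{error}_1(X)=\min_{z\in X}\mathit{error}(X,z).
$$

Averaging the triangle inequality over $X$, as in [11, Lemma 4.4], gives

$$\mathit{avg}(X,x)\le\alpha\,[\mathit{avg}(X,z)+d(x,z)],\tag{1}$$

$$d(x,z)\le\alpha\,[\mathit{avg}(X,x)+\mathit{avg}(X,z)].\tag{2}$$

In a *squared Euclidean* instance, $U\subset\mathbf R^q$ and $d(x,y)=\|x-y\|^2$. Such an instance is a 2-approximate metric space. We write $\mu(X)$ for the weighted mean of $X$ and $\sigma(X)^2=\mathit{avg}(X,\mu(X))$ for its variance. For all $z\in\mathbf R^q$,

$$\mathit{avg}(X,z)=\sigma(X)^2+\|z-\mu(X)\|^2.\tag{3}$$

Logarithms are to base 2.

### 1.2 Hierarchical clusterings and hierarchical orderings

A *hierarchical clustering* starts from the partition of $U$ into singletons and merges two clusters at a time until one remains. We call the $n$ partitions its *levels*. The clusters form a binary *tree*, in which singletons have height 0.

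An *orientation* of the tree gives each cluster $X$ a representative $\mathit{rep}(X)$. A singleton represents itself, and any other cluster takes the representative of one of its two children. If that child is always drawn on the left, the orientations correspond to the $2^{n-1}$ leaf orders of the dendrogram, and $\mathit{rep}(X)$ is the leftmost leaf of $X$. A *hierarchical ordering* is a hierarchical clustering together with an orientation.

In earlier work on approximation guarantees, the algorithm chooses the tree. Dasgupta and Long [5] treat the radius objective, and Plaxton [11] treats the error objective. For metric spaces, Plaxton's constant was improved by Lin *et al.* [8] and by Dai [4]. Arutyunova and Röglin [1] determine the exact loss caused by nesting for radius and diameter, and Nikoleit *et al.* [10] prove a lower bound for $k$-median.

Other work concerns the display of a dendrogram. Bar-Joseph *et al.* [2] choose the leaf order of a given tree so that adjacent leaves are close. Bien and Tibshirani [3] and Schubert [12] label each cluster with a central data point, but they do not require the label to be inherited from a child.

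### 1.3 The orientation problem

In the *orientation problem*, the hierarchical clustering is given, and only the orientation is to be chosen. An orientation achieves a *clusterwise ratio* of $c$ if

$$\mathit{error}(X,\mathit{rep}(X))\le c\cdot\mathit{error}_1(X)$$

for every cluster $X$. It achieves a *levelwise ratio* of $c$ if, for every level, this inequality holds after summing over the clusters of that level.

A clusterwise ratio of $c$ is equivalent to a levelwise ratio of $c$ under every order of merges that produces the same tree. To see the nontrivial direction, complete $X$ before performing any other merge. Thus the clusterwise ratio, like the leaf order itself, does not depend on the heights at which the merges are drawn.

The problem is the counterpart of the one solved by Plaxton's main lemma. There the nested centers are given and the merges are chosen, and the levelwise guarantee [11, Lemma 4.10] is obtained by summing a guarantee for individual subtrees [11, Lemma 4.9]. Here the merges are given and the nested centers are chosen.

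Suppose that each cluster inherits from a child chosen with probability proportional to weight. Then $\mathit{rep}(X)$ is a weighted random point of $X$, and by a standard calculation its expected error is at most $2\alpha\cdot\mathit{error}_1(X)$. This does not give one orientation that is good everywhere, since $\mathit{rep}(U)$ may have to serve as many as $n$ nested clusters. We are not aware of an earlier constant upper bound for either ratio, or of an earlier study of lower bounds.

### 1.4 Outline of the remainder of the paper

Section 2 reduces the problem to finding a single root-to-leaf path. Section 3 treats squared Euclidean instances. It also determines the exact worst case for each tree height, when the benchmark is the cluster mean. Section 4 gives algorithms for general spaces, and Section 5 gives lower bounds for large $\alpha$. The worst-case ratios are as follows.

| Instances | Clusterwise | Levelwise |
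|---|---|---|
| Squared Euclidean | exactly $9$ | between $4$ and $9$ |
| Squared Euclidean, tree is a chain | exactly $4$ | exactly $4$ |
| $\alpha$-approximate metric, $\alpha\to\infty$ | $\Theta(\alpha^2\log\alpha)$ | $\Omega(\alpha^2\log\log\alpha)$ and $O(\alpha^2\log\alpha)$ |
| Metric | between $2\sqrt2$ and $8$ | at most $8$ |

We do not close the gaps shown in the table. Our lower bounds concern prescribed trees, so they do not apply to the hierarchical median problem, in which the tree may be chosen.

## 2 Admissible Points

Suppose that certain points of each cluster are declared *good* for that cluster, and that the point of a singleton is always good for it. A point $x\in X$ is *admissible for $X$* if it is good for every cluster $Y$ with $x\in Y\subseteq X$.

**Lemma 2.1** *There is an orientation in which every cluster has a good representative if and only if every cluster has an admissible point.*

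*Proof:* The point $\mathit{rep}(X)$ represents every cluster on the path from $X$ down to that point, so the condition is necessary. Conversely, take an admissible point for the root and let it represent all clusters that contain it. Then recurse on the subtrees that hang off this path. ∎

For lower bounds, it therefore suffices to build a tree in which every point is a bad center for some cluster containing it.

For upper bounds, we repeatedly use *averaging*: for any real function on a nonsingleton cluster $X$, its weighted mean over one of the children is at most its weighted mean over $X$.

## 3 Squared Euclidean Distances

The main result of this section is the following.

**Theorem 1** *Every tree on a squared Euclidean instance has an orientation with clusterwise ratio 9, which can be found with $O(nq)$ arithmetic operations and square roots. For every $c<9$, there is a tree on unit-weight points of the real line for which no orientation has clusterwise ratio $c$.*

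We prove a more precise statement. Call $x\in X$ *$\kappa$-good* for $X$ if $\|x-\mu(X)\|\le\kappa\,\sigma(X)$. By Equation 3, this is equivalent to

$$\mathit{error}(X,x)\le(1+\kappa^2)\cdot\mathit{error}(X,\mu(X)),$$

and the right side is at most $(1+\kappa^2)\cdot\mathit{error}_1(X)$. We determine, for each $\kappa\ge1$, the tree heights for which $\kappa$-good representatives can always be found.

### 3.1 A recurrence

Both the algorithm and the lower bound are governed by the relation

$$(\kappa+b')^2=(1+b^2)\left(4+(\kappa-b')^2\right).\tag{4}$$

Rearranging gives the equivalent form

$$b'^2-b^2=\frac{\left(2-b'(\kappa-b')\right)^2}{4+(\kappa-b')^2}.\tag{5}$$

For geometric use, we put $R=(\kappa+b')/2$ and $D=(\kappa-b')/2$, so that

$$R+D=\kappa,\qquad R-D=b',\qquad R^2=(1+b^2)(1+D^2).\tag{6}$$

Suppose that $b\ge0$ and $1+b^2\le\kappa^2$. The left side of Equation 4 minus the right side is strictly increasing in $b'\in[0,\kappa]$. It equals $-(2-b(\kappa-b))^2\le0$ at $b'=b$, and $4(\kappa^2-1-b^2)\ge0$ at $b'=\kappa$. Hence there is a unique solution $b'\in[b,\kappa]$, and it depends continuously on $(\kappa,b)$. We call it the *successor* of $b$.

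Let $1\le\kappa<2\sqrt2$. Set $b_0=0$, and let $b_{j+1}$ be the successor of $b_j$ for as long as $1+b_j^2\le\kappa^2$. In particular, $b_1=1/\kappa$. Since $b'(\kappa-b')\le\kappa^2/4<2$, Equation 5 shows that each step increases $b_j^2$ by at least $(2-\kappa^2/4)^2/12$. So the sequence has a last index $H=H(\kappa)\ge1$, and $1+b_H^2>\kappa^2$.

For $\kappa=2\sqrt2$, by contrast, $\sqrt2$ is its own successor.

**Lemma 3.1** *As $\kappa$ increases to $2\sqrt2$, we have $H(\kappa)=(3\pi+o(1))\,(1-\kappa^2/8)^{-3/2}$.*

*Proof:* See Appendix A. ∎

### 3.2 Upper bound

The algorithm walks down the tree while maintaining a ball in which its final point will lie. Locating a center by a sequence of shrinking balls is an idea that also appears, in a different setting, in Mettu and Plaxton [9]. In the next lemma, admissibility refers to $\kappa$-good points.

**Lemma 3.2** *Let $0\le b_0\le\dots\le b_h\le\kappa$ be any sequence whose consecutive terms satisfy Equation 4. For every $j\le h$, every cluster $X$ of height at most $j$, and every $z\in\mathbf R^q$, there is a point $x$ admissible for $X$ such that*

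$$\|x-z\|^2\le(1+b_j^2)\cdot\mathit{avg}(X,z).$$

*Proof:* We use induction on $j$. The claim is clear for singletons. Otherwise, write $\mu=\mu(X)$, $\sigma=\sigma(X)$, and $t=\|z-\mu\|$. Define $R$ and $D$ from $b=b_{j-1}$ and $b'=b_j$.

Let $z'$ be the point nearest to $z$ in the closed ball of radius $D\sigma$ about $\mu$. By averaging, some child $Y$ has $\mathit{avg}(Y,z')\le\mathit{avg}(X,z')$. By induction, there is a point $x$ admissible for $Y$ with

$$\|x-z'\|^2\le(1+b^2)\cdot\mathit{avg}(X,z')\le(1+b^2)(1+D^2)\sigma^2=R^2\sigma^2.$$

Thus $\|x-\mu\|\le(R+D)\sigma=\kappa\sigma$, and $x$ is admissible for $X$.

If $z'=z$, the required bound follows from the first inequality above and $b\le b'$. Otherwise,

$$\|x-z\|\le R\sigma+(t-D\sigma)=t+b'\sigma\le\sqrt{(1+b'^2)(t^2+\sigma^2)}$$

by the Cauchy–Schwarz inequality. Equation 3 completes the proof. ∎

### 3.3 Lower bound

We repeatedly merge a tree with a mirror image of itself. The weights are chosen so that the merge disqualifies every candidate in the mirror image. The remaining candidates then lie more standard deviations from the mean than before, by the amount that Equation 4 prescribes.

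**Lemma 3.3** *Let $1\le\kappa<2\sqrt2$. There is a tree of height at most $H(\kappa)+1$ on distinct weighted reals in which every point $x$ belongs to a cluster $X$ with $|x-\mu(X)|>\kappa\,\sigma(X)$.*

*Proof:* For now we allow points to coincide. Call $x$ *exposed* if it belongs to a cluster $X$ with $\sigma(X)>0$ and $|x-\mu(X)|\ge\kappa\,\sigma(X)$. Exposure is preserved by invertible affine maps, by scaling all weights, and by further merges.

For $1\le j\le H$, we construct a tree $T_j$ of height $j$, with mean 0 and variance 1, in which every unexposed point is at least $b_j$. The tree $T_1$ consists of the point $1/\kappa$ with weight $\kappa^2$ and the point $-\kappa$ with weight 1.

Given $T_j$ with $j<H$, define $R$ and $D$ from $b=b_j$ and $b'=b_{j+1}$, and put $a=R/(1+b^2)$. Let $T^+$ be the image of $T_j$ under $y\mapsto a(1+by)$. Its mean is $a$, and its unexposed points are at least $a(1+b^2)=R$. By Equation 6, its second moment about 0 is

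$$a^2(1+b^2)=aR=1+D^2.$$

Let $T^-$ be the reflection of $T^+$ in 0.

We have $0\le D<a$. Indeed, if $D\ge a$, then $1+D^2=aR\le DR$, and so

$$\kappa=R+D\ge2D+1/D\ge2\sqrt2,$$

a contradiction. We may therefore scale the weights of $T^+$ and $T^-$ to have totals $a+D$ and $a-D$, and merge the two trees. The result has mean $D$ and second moment $1+D^2$, so its variance is 1.

Every previously unexposed point of $T^-$ is at distance at least $R+D=\kappa$ from the new mean, and is now exposed. After translating by $-D$, every unexposed point is at least $R-D=b_{j+1}$. This defines $T_{j+1}$.

Finally, let $b=b_H$. Merge the image of $T_H$ under $y\mapsto1+by$ with its reflection in 0, using equal weights. The result has mean 0 and standard deviation $\sqrt{1+b^2}$. Each previously unexposed point has absolute value at least $1+b^2>\kappa\sqrt{1+b^2}$. Hence all points are exposed.

To obtain strict inequalities, carry out this construction for a slightly larger $\kappa'$. The stopping condition $1+b_H^2>\kappa^2$ is strict, so continuity of the successor gives $H(\kappa')\le H(\kappa)$ when $\kappa'$ is close enough to $\kappa$. The resulting strict inequalities for $\kappa$ survive a small perturbation that makes the points distinct. ∎

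The benchmark $\mathit{error}_1$ requires a center inside the cluster. The next lemma supplies such centers without making them usable as representatives.

**Lemma 3.4** *Let $1\le\kappa<2\sqrt2$. Let either $d(x,y)=|x-y|^2$ and $c=1+\kappa^2$, or $d(x,y)=|x-y|$ and $c=\kappa$. There is a tree on distinct unit-weight reals in which every point $x$ belongs to a cluster $X$ with $\mathit{error}(X,x)>c\cdot\mathit{error}_1(X)$.*

*Proof:* In the tree of Lemma 3.3, every $x$ belongs to a cluster $X$ with $\mathit{error}(X,x)>c\cdot\mathit{error}(X,\mu(X))$. For squared distances this follows from Equation 3. For ordinary distances it follows from $\mathit{avg}(X,x)\ge|x-\mu(X)|$ and $\mathit{avg}(X,\mu(X))\le\sigma(X)$.

For each nonsingleton $X$, choose a new point $z_X$ so close to $\mu(X)$ that these inequalities hold with $z_X$ in place of $\mu(X)$. Keep all points distinct. Give $z_X$ weight $\eta$ and assign it to some original point of $X$. Replace each original leaf $y$ by any binary tree on $y$ and the points assigned to it.

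Each original nonsingleton cluster $X$ grows to a cluster $X^+$ that contains $z_X$. As $\eta\to0$,

$$\mathit{error}(X^+,x)\ge\mathit{error}(X,x),\qquad \mathit{error}_1(X^+)\le\mathit{error}(X,z_X)+O(\eta).$$

So the claim holds for the original points when $\eta$ is small. A new point $z$ lies in the cluster $Y$ that replaces some leaf $y$. There $\mathit{error}(Y,z)\ge w(y)d(y,z)>0$, whereas $\mathit{error}_1(Y)=O(\eta)$. So the claim holds for $z$ as well.

There are finitely many inequalities and all are strict. We may thus perturb the weights to rationals and scale them to integers. We then replace each point of weight $k$ by a subtree on $k$ distinct unit-weight points sufficiently close to it. ∎

### 3.4 Consequences

*Proof of Theorem 1:* For the upper bound, apply Lemma 3.2 with $\kappa=2\sqrt2$ and all $b_j=\sqrt2$, followed by Lemma 2.1. The weights, means, and variances of all clusters can be computed bottom-up with $O(nq)$ operations. The descents then visit each cluster once, at a cost of $O(q)$ each. The lower bound follows from Lemma 3.4, applied to the point $\mathit{rep}(U)$, as $\kappa\to2\sqrt2$. ∎

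**Theorem 2** *Let $1\le\kappa<2\sqrt2$. Every tree of height at most $h$ on a weighted squared Euclidean instance has an orientation with only $\kappa$-good representatives if and only if $h\le H(\kappa)$. Consequently, with $\mathit{error}(X,\mu(X))$ as the benchmark, the worst-case clusterwise ratio for height at most $h$ is*

$$9-(8+o(1))\left(\frac{3\pi}{h}\right)^{2/3}\qquad\text{as }h\to\infty.$$

*Proof:* The first statement combines Lemmas 2.1, 3.2, and 3.3. The second follows by solving the estimate of Lemma 3.1 for $1+\kappa^2$. ∎

Remark: The proof of Lemma 3.2 needs neither binary branching nor distinct points. So every $\mathbf R^q$-valued martingale $M_0,\dots,M_h$ on a finite probability space has an outcome of positive probability on which

$$\|M_h-M_j\|^2\le8\,\mathbf E\left[\|M_h-M_j\|^2\mid\mathcal F_j\right]\quad\text{for all }j.$$

By Lemma 3.3, the constant 8 is optimal. Matching an inductive invariant with an extremal sequence of splits is familiar from Burkholder's method for sharp martingale inequalities; see [7]. Sharp bounds on the expected range of a square-integrable martingale appear in [6].

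### 3.5 Chains

A tree is a *chain* if every nonsingleton cluster has a singleton child. Each level of a chain has at most one nonsingleton cluster, so the clusterwise and levelwise ratios coincide. The following theorem shows that the branching in Section 3.3 is necessary.

**Theorem 3** *For chains on squared Euclidean instances, the worst-case ratio is exactly 4.*

*Proof:* We choose $\sqrt3$-good representatives bottom-up. Let $X$ have children $Y$ and $\{y\}$. Put $p=w(y)/w(X)$, $\ell=\|y-\mu(Y)\|$, and $u=\sqrt3\,\sigma(Y)$. Then

$$3\sigma(X)^2=(1-p)(u^2+3p\ell^2),\qquad\|y-\mu(X)\|=(1-p)\ell.$$

If $y$ is $\sqrt3$-good for $X$, choose it. Otherwise $u^2<(1-4p)\ell^2$, and in particular $u<\ell$. Hence

$$3\sigma(X)^2-(u+p\ell)^2=p\left[(3-4p)\ell^2-u^2-2u\ell\right]\ge0.$$

Since $\|\mathit{rep}(Y)-\mu(X)\|\le u+p\ell$, we may choose $\mathit{rep}(Y)$.

For the lower bound, take unit-weight points $1,\dots,n$ with clusters $X_k=\{1,\dots,k\}$, and fix $c<4$. We have $\mathit{error}_1(X_k)\sim k^3/12$ and $\mathit{error}(X_k,k)\sim k^3/3$. If $\mathit{rep}(U)=j$, then $j$ represents $X_j$, so ratio $c$ forces $j\le J$ for some $J$ that depends only on $c$. But $\mathit{error}(X_n,j)\sim n^3/3$ for each $j\le J$, so ratio $c$ fails at the root for large $n$. ∎

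## 4 An Error-Preserving Orientation in General Spaces

**Theorem 4** *Every tree on an $\alpha$-approximate metric space has an orientation with clusterwise ratio $18\alpha^2\lceil2\log(2\alpha)\rceil$. For $\alpha=1$, ratio 8 can be achieved. Both orientations can be found with $O(n^2)$ arithmetic operations.*

In particular, if the levels of a hierarchical clustering of a metric space are within a factor $a$ of optimal, then the same merges yield a hierarchical ordering within a factor $8a$ of optimal.

Write $m(X)=\mathit{error}_1(X)/w(X)$, which is positive unless $X$ is a singleton. Put $L=\lceil2\log(2\alpha)\rceil$ and $\theta=1-1/L$. Then $L\ge2$, $2^L\ge4\alpha^2$, and $\theta^L\ge1/4$.

### 4.1 Algorithm

By Lemma 2.1, it suffices to find an admissible point for a given nonsingleton cluster $Y_0$. We descend from $Y_0$ in phases. Phase $i$ begins at a cluster $Y_i$. Let $m_i=m(Y_i)$, let $z_i\in Y_i$ satisfy $\mathit{avg}(Y_i,z_i)=m_i$, and define

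$$F_i(y)=\sum_{0\le j\le i}\theta^{\,i-j}\,\frac{d(y,z_j)}{m_j}.$$

During phase $i$, we repeatedly move to the child on which $F_i$ has the smaller weighted mean. On reaching a nonsingleton $X$ with $m(X)\le m_i/2$, we begin phase $i+1$ with $Y_{i+1}=X$. On reaching a singleton $\{x\}$, we return $x$.

### 4.2 Analysis

**Lemma 4.1** *Throughout phase $i$, the weighted mean of $F_i$ over the current cluster is at most $L$.*

*Proof:* The mean is initially 1, and by averaging it does not increase within a phase. Since $F_{i+1}=\theta F_i+d(\cdot,z_{i+1})/m_{i+1}$, the mean at the start of the next phase is at most $\theta L+1=L$. ∎

**Lemma 4.2** *The returned point $x$ satisfies $d(x,z_i)\le8\alpha Lm_i$ for every phase $i$.*

*Proof:* We use reverse induction on $i$. Let $f$ be the last phase. If $f\le i+L$, then $F_f(x)\le L$ and $\theta^{f-i}\ge1/4$ give $d(x,z_i)\le4Lm_i$.

Otherwise, let $j=i+L$. Lemma 4.1, applied at $Y_j$, gives $\mathit{avg}(Y_j,z_i)\le4Lm_i$. Moreover,

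$$\mathit{avg}(Y_j,x)\le\alpha(m_j+8\alpha Lm_j)\le16\alpha^2Lm_j\le4Lm_i.$$

(The first step uses Equation 1 and the induction hypothesis. The last uses $m_j\le2^{-L}m_i$.) Equation 2 now gives the claim. ∎

**Lemma 4.3** *Every cluster $X$ on the path satisfies $\mathit{avg}(X,x)\le18\alpha^2L\cdot m(X)$.*

*Proof:* The claim is trivial for $\{x\}$. Otherwise, let $i$ be the largest index with $X\subseteq Y_i$. Then $m_i<2m(X)$, and $\mathit{avg}(X,z_i)\le Lm_i$ by Lemma 4.1. Equation 1 and Lemma 4.2 give $\mathit{avg}(X,x)\le\alpha(L+8\alpha L)m_i\le18\alpha^2L\cdot m(X)$. ∎

For $\alpha=1$, one reference point at a time suffices. The threshold test below is analogous to the one in Plaxton's choice of parent [11, Section 4.1], which also leads to the constant 8.

**Lemma 4.4** *Let $\alpha=1$, and call $x$ good for $X$ if $\mathit{avg}(X,x)\le8m(X)$. For every cluster $X$ and every $z\in U$, some point $x$ admissible for $X$ satisfies $d(x,z)\le3\,\mathit{avg}(X,z)$.*

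*Proof:* The claim is clear for singletons. For any other $X$, averaging and induction give, for each $z'\in U$, a point $x$ that is admissible for a child of $X$ and satisfies $d(x,z')\le3\,\mathit{avg}(X,z')$. By Equation 1, $\mathit{avg}(X,x)\le4\,\mathit{avg}(X,z')$.

If $\mathit{avg}(X,z)\le2m(X)$, take $z'=z$. Otherwise, take $z'$ with $\mathit{avg}(X,z')=m(X)$. Then $\mathit{avg}(X,x)\le4m(X)$, and Equation 2 gives $d(x,z)\le4m(X)+\mathit{avg}(X,z)\le3\,\mathit{avg}(X,z)$. In both cases $x$ is good for $X$. ∎

*Proof of Theorem 4:* The ratios follow from Lemmas 2.1, 4.3, and 4.4. All values $\mathit{error}(X,z)$ can be tabulated bottom-up with $O(n^2)$ operations. The descents visit each cluster once, at a cost of $O(n)$ each. ∎

## 5 Lower Bounds for Approximate Metric Spaces

The algorithm of Section 4.1 loses a factor of $\log\alpha$ because it tracks that many scales at once. We now show that this loss is unavoidable for the clusterwise ratio.

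**Theorem 5** *For every $\alpha\ge4$, some hierarchical clustering of a weighted $\alpha$-approximate metric space has no orientation with clusterwise ratio $\frac1{13}\alpha^2\lfloor\frac12\log\alpha\rfloor$. For every $\alpha\ge256$, some such clustering has no orientation with levelwise ratio $\frac1{25}\alpha^2(\lfloor\log\log\alpha\rfloor-2)$.*

The construction combines three effects. Ordinary points are about $\alpha$ times farther from each other than from the cluster centers. The early merges force the root representative to be a special point, called a seed, which is farther away by another factor of $\alpha$. Finally, each seed is worse by an additional factor of $h$ for one of the clusters above it.

### 5.1 Construction

Let $B$ be a complete binary tree of height $h\ge1$. Give each node $v$ a *scale* $s(v)\in(0,1]$, with the scale of a child at most half that of its parent. Let $s_0$ be the least scale, and assume that

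$$\alpha s_0\ge h+1.\tag{7}$$

**Sites.** Below each leaf of $B$ place $h$ *sites*, one for each proper ancestor of that leaf. We call this ancestor the *target* of the site. Let $W_v$ be the number of sites below $v$. For a site $S$ below $v$ with target $t$, define

$$
r_v(S)=\begin{cases}s(v)+h\,s(t)&\text{if $t$ is $v$ or a descendant of $v$,}\\ s(v)&\text{otherwise.}\end{cases}
$$

Thus $s_0\le r_v(S)\le h+1$, and $r_v(S)$ does not decrease when $v$ is replaced by an ancestor. For each $j\ge0$, at most a $1/h$ fraction of the sites below $v$ have their target $j$ edges below $v$, and such a target has scale at most $2^{-j}s(v)$. Hence

$$\sum_{S\text{ below }v}r_v(S)\le3s(v)W_v.\tag{8}$$

**Points.** Let $\gamma\in(0,1)$ and $\eta>0$ be small, and choose $N\ge1$ with $(1+\gamma)^N\ge\alpha$. Each site has its own points $u_0,\dots,u_N$, weighted so that

$$w(\{u_0,\dots,u_k\})=(1+\gamma)^{k-N}.$$

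We call $u_0$ the *seed*. Put $g(u_0)=\alpha$ and $g(u_k)=1$ for $k\ge1$. Each site $S$ has weight 1, and $\sum_{u\in S}w(u)g(u)\le2$.

For each node $v$ of $B$, there is also a *center* $z_v$ of weight $\eta$.

**Distances.** Put $\Delta=2(h+1)$. For a point $u$ in a site $S$ below $v$, put $\rho_v(u)=g(u)\,r_v(S)$.

1. Within a site, $d(u_j,u_k)=s_0\gamma^{N-k}$ for $j<k$.
2. If $u$ and $u'$ lie in different sites, and $v$ is the lowest node above both, then $d(u,u')=\alpha(\rho_v(u)+\rho_v(u'))$.
3. For a site point $u$, $d(z_v,u)=\rho_v(u)$ if $u$ is below $v$, and $d(z_v,u)=\alpha\Delta$ otherwise.
4. Distinct centers are at distance $\Delta$.

**Merges.** There are three stages.

1. Merge each center $z_v$ into the cluster of some seed below $v$.
2. In rounds $k=1,\dots,N$, add the point $u_k$ of every site to the cluster of that site's seed.
3. Visit the nodes of $B$ in reverse breadth-first order. At node $v$, merge the clusters containing the sites below $v$, two at a time, into one cluster $X_v$.

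Note that $z_v\in X_v$.

### 5.2 Analysis

**Lemma 5.1** *The function $d$ satisfies the $\alpha$-approximate triangle inequality.*

*Proof:* See Appendix B. ∎

In what follows, $O(\eta)$ refers to $\eta\to0$ with all other parameters fixed.

**Lemma 5.2** *Let $c\ge1$ and $\gamma<1/(2ch2^h)$. If $\eta$ is sufficiently small, then in every orientation with levelwise ratio $c$, the point $\mathit{rep}(U)$ is a seed.*

*Proof:* Suppose that $\mathit{rep}(U)$ is a center. After the first stage, it represents a cluster containing a seed, at an error of at least $(1+\gamma)^{-N}s_0$. The sum of $\mathit{error}_1$ over this level is $O(\eta)$, a contradiction.

Suppose next that $\mathit{rep}(U)$ is the point $u_k$ of some site, where $k\ge1$. Consider the level after round $k$. The cluster represented by this point has error at least

$$P=(1+\gamma)^{k-1-N}s_0\gamma^{N-k}.$$

The level has $h2^h$ nonsingleton clusters. If we center one of them at its seed, then its point $u_k$ contributes $\gamma P$, its points $u_1,\dots,u_{k-1}$ together contribute at most $\gamma P$, and its centers contribute $O(\eta)$. So the sum of $\mathit{error}_1$ over the level is at most $2\gamma h2^hP+O(\eta)$. This is less than $P/c$ for small $\eta$, again a contradiction. ∎

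**Lemma 5.3** *For every node $v$, we have $\mathit{error}_1(X_v)\le6s(v)W_v+O(\eta)$. If $x$ is the seed of a site with target $v$, then $\mathit{error}(X_v,x)\ge\frac12\alpha^2h\,s(v)W_v$.*

*Proof:* For the first claim, use the center $z_v$. Each site $S$ below $v$ contributes at most $2r_v(S)$, and Equation 8 bounds the total.

For the second claim, note that $v$ is an internal node and $\rho_v(x)\ge\alpha h\,s(v)$. The sites below the child of $v$ that is not above $x$ have total weight $W_v/2$. All of their points are at distance at least $\alpha\rho_v(x)$ from $x$. ∎

*Proof of Theorem 5:* In each case, let $c$ be the larger of 1 and the stated ratio. Choose $\gamma$ as in Lemma 5.2, and then take $\eta$ sufficiently small. An orientation with the stated ratio has levelwise ratio $c$, so $x=\mathit{rep}(U)$ is a seed. Let $v$ be the target of its site. Then $x=\mathit{rep}(X_v)$.

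For the clusterwise bound, take $h=\lfloor\frac12\log\alpha\rfloor$ and give the nodes of depth $j$ scale $2^{-j}$. Then $\alpha s_0\ge2^h\ge h+1$, so Equation 7 holds. By Lemma 5.3, the ratio at $X_v$ is at least $\alpha^2h/12-O(\eta)$, a contradiction.

For the levelwise bound, take $h=\lfloor\log\log\alpha\rfloor-2$. Number the nodes $0,1,2,\dots$ in breadth-first order, and give node $j$ scale $2^{-j}$. Then $s_0\ge2^{-2^{h+1}}$ and $\alpha\ge2^{2^{h+2}}$, so Equation 7 holds.

Consider the level at which $X_v$ is completed. Each cluster at this level is $X_{v'}$ for a node $v'$ numbered no earlier than $v$. Such nodes have $W_{v'}\le W_v$, and their scales sum to at most $2s(v)$. By Lemma 5.3, the sum of $\mathit{error}_1$ over the level is at most $12s(v)W_v+O(\eta)$. So the ratio at this level is at least $\alpha^2h/24-O(\eta)$, a contradiction. ∎

Theorems 4 and 5 give the clusterwise bound $\Theta(\alpha^2\log\alpha)$ of Section 1.4. The metric lower bound $2\sqrt2$ is the second case of Lemma 3.4.

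## A Proof of Lemma 3.1

Put $\varepsilon=2-\kappa^2/4$, $x_j=b_j-\kappa/2$, and $Q(x)=\varepsilon+x^2$. Equation 5 becomes

$$(x_j-x_{j-1})(b_j+b_{j-1})\left(4+(\kappa-b_j)^2\right)=Q(x_j)^2.\tag{9}$$

Fix a small $\delta>0$, and let $\varepsilon\le\delta^2/4$. For $1\le j\le H$, call step $j$ *slow* if $|x_j|\le\delta$. Every other step increases $b_j^2$ by at least $\delta^4/12$, so there are at most $96/\delta^4$ steps that are not slow.

We first check that the intervals $[x_{j-1},x_j]$ of the slow steps cover $[-\delta/2,\delta/2]$. We have $x_0<-\delta$ and $x_H>\sqrt{\kappa^2-1}-\kappa/2>\delta$. A step with $x_j<-\delta$ does not meet $[-\delta/2,\delta/2]$. If $x_j>\delta$, then $b_j\ge2x_j$, $Q(x_j)\le\frac54x_j^2$, and $x_j^2\le2$. So Equation 9 gives

$$x_j-x_{j-1}\le\frac{Q(x_j)^2}{8x_j}<\frac{x_j}2.$$

Such a step does not meet $[-\delta/2,\delta/2]$ either.

Now consider a slow step. Equation 9 gives $x_j-x_{j-1}\le Q(x_j)^2=O(\delta^3)\sqrt{Q(x_j)}$. Thus $b_j$, $b_{j-1}$, and $\kappa-b_j$ are all $\sqrt2+O(\delta)$. Since $\sqrt Q$ is 1-Lipschitz, we also have $Q(x)=(1+O(\delta))\,Q(x_j)$ on $[x_{j-1},x_j]$. Using Equation 9 again,

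$$\int_{x_{j-1}}^{x_j}\frac{dx}{Q(x)^2}=\frac{1+O(\delta)}{12\sqrt2}.$$

The integral of $Q^{-2}$ over the whole line is $\frac\pi2\varepsilon^{-3/2}$, and the part outside $[-\delta/2,\delta/2]$ is $O(\delta^{-3})$. Summing over the slow steps therefore gives

$$H=(1+O(\delta))\,6\sqrt2\,\pi\,\varepsilon^{-3/2}+O(\delta^{-4}),$$

with absolute implied constants. Let $\varepsilon\to0$ and then $\delta\to0$, and substitute $\varepsilon=2(1-\kappa^2/8)$. ∎

## B Proof of Lemma 5.1

We use three facts, each of which follows from the definitions and Equation 7.

- Distances within a site form an ultrametric and are at most $s_0$. All other distances between distinct points are at least $s_0$.
- Points in different sites are at distance between $\Delta$ and $\alpha^2\Delta$. A center and a site point are at distance at most $\alpha\Delta$.
- If $u$ and $u'$ belong to one site and $y$ does not, then $d(y,u)\le\alpha\,d(y,u')$.

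Let $x$, $y$, and $p$ be distinct. We show that $d(x,y)\le\alpha(d(x,p)+d(p,y))$ in four cases.

First, suppose that $x$ and $y$ lie in one site. The first fact applies, whether or not $p$ lies in that site.

Second, suppose that $x$ and $y$ are centers. The right side is at least $2\alpha s_0\ge\Delta$.

Third, suppose that $x$ is a center and $y$ is a site point. If $p$ lies in the site of $y$, use the third fact. Otherwise $p$ is a center or lies in another site, so the right side is at least $\alpha\Delta$.

Fourth, suppose that $x$ and $y$ lie in different sites, and let $v$ be the lowest node above both.

- If $p$ lies in one of these two sites, use the third fact.
- If $p$ lies in a third site, the right side is at least
$$\alpha^2s_0\,(g(x)+g(y))\ge\alpha(h+1)(g(x)+g(y))\ge d(x,y).$$
- If $p=z_{v'}$ and $v'$ is above both points, then $v'$ is $v$ or an ancestor of $v$. The right side is $\alpha(\rho_{v'}(x)+\rho_{v'}(y))$, which is at least $d(x,y)$ by the monotonicity of $r$.
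- If $p=z_{v'}$ and $v'$ is not above both points, the right side is at least $\alpha^2\Delta\ge d(x,y)$. ∎
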